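\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ls}{l_{\rm s}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\ceq}{c_{\rm eq}}

\title{Periodic Event-Triggered Control of Neuron Growth:\\ A Short Proof of Local Convergence\\ under Explicit Parameter Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demir, Diagne and Krstic regulate the length of an axon, modeled by a PDE-ODE system with a moving boundary, by backstepping and periodic event-triggered control (PETC). We give a short, self-contained proof of their main theorem, local exponential convergence in the $L^2$-norm. The original statement does not restrict the plant, and we show by an example that it is false in that generality. Its authors have since revised it. We prove the revised theorem in full and weaken its conditions on the plant and the gains: one explicit function must be positive along the desired axon, and the gains must satisfy a normalization and three scalar inequalities. As in the revised theorem, well-posedness is assumed, one trigger parameter must be large enough, and the sampling period must obey an explicit bound. The proof uses one scalar differential inequality for the trigger, one target system and one completed square. It needs no inverse kernels.
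\end{abstract}

\section{Introduction}

A neuron reaches its target by extending an axon, which it builds from tubulin produced in the soma. Therapies for nerve injury aim to restart this process, so it is natural to ask how the tubulin supply can steer the axon to a given length. In the model of \cite{diehl}, tubulin obeys a diffusion-advection-reaction PDE, while two ODEs govern the concentration in the growth cone and the length of the axon.

Backstepping \cite{krstic} was applied to this model in \cite{demir21}. To reduce the number of input updates, \cite{demir23} added a dynamic event trigger of the kind introduced in \cite{girard}. Such a trigger must be watched continuously. Rathnayake and Diagne \cite{rathnayake} showed, for reaction-diffusion PDEs, how to turn it into one that is checked periodically.

Demir, Diagne and Krstic \cite{original} carried the periodic design over to axon growth. Their main result, Theorem~3, asserts local exponential convergence in $L^2$, assuming well-posedness. The revised version \cite{revised} corrects several formulas and adds hypotheses, including $g>2D+a$ on the plant and a matrix inequality on the gains. Some added hypothesis is unavoidable: Example~\ref{ex:false} below refutes the unrestricted statement. We therefore take \cite[Theorem~3]{revised} as the theorem to be proved. Its proof is the simplest we know of. It controls the trigger by diagonalizing a two-dimensional comparison system, refers to \cite{rathnayake} for the positivity of the dynamic variable, and then uses two successive transformations of the PDE state together with the inverse backstepping kernels.

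We prove the same conclusion for the same controller and trigger under the weaker Assumption~\ref{as:main}. Like \cite{revised}, we require well-posedness, a large enough trigger parameter $\rho$, and a sampling period $h\le\tau$. Every design allowed by \cite[Theorem~3]{revised} is covered, including its explicit range of $\rho$ (Corollary~\ref{cor:revised}). Three observations shorten the argument.
\begin{enumerate}
\item Up to a negative factor, the periodic triggering function is the initial value of a scalar $\Psi$ with $\dot\Psi\ge-\eta\Psi$. This replaces both Proposition~1 and Theorem~2 of \cite{original,revised}.
\item A quadratic correction of the \emph{ODE} state makes the boundary condition at the growth cone exactly linear. The second PDE transformation is then unnecessary, and Gronwall's inequality replaces the inverse kernels.
\item With the weight that symmetrizes the PDE, one completed square handles the advection and the destabilizing boundary condition at the soma. This is also what weakens the hypotheses.
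\end{enumerate}
Several ingredients are borrowed. The Lyapunov functional, an energy plus the dynamic variable, has the form used in \cite{demir23,original}. The normalization $\epsilon_1=1$, the use of a weighted energy and the cancellation of the flux at the cone are taken from \cite{revised}. Weighting a sampling error by a function of a clock is a known device in networked control \cite{carnevale,wang}, and the completed square is the classical identity of Jacobi and Picone.

Section~\ref{sec:model} recalls the model and the control law, and Section~\ref{sec:dyn} the dynamic variable. Section~\ref{sec:petc} proves the theorem. Section~\ref{sec:ex}, which that proof does not use, examines the hypotheses.

\section{Axon Growth Model and Control}\label{sec:model}

Where the formulas of \cite{original} and \cite{revised} differ, we use the corrected ones of \cite{revised}. We suppress the time argument, so that $u(0)$ means $u(0,t)$ and $l$ means $l(t)$. The norm of $L^2(0,l)$ is $\|\cdot\|$, and $e_1=[1\ \ 0]^\top$.

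\subsection{The moving boundary model and its error system}

The tubulin concentration $c(x,t)$, the cone concentration $c_{\rm c}$ and the length $l$ satisfy
\begin{align}
c_t&=\cL c:=Dc_{xx}-ac_x-gc,\qquad 0<x<l,\label{plant1}\\
c_x(0)+c(0)&=-q_{\rm s},\qquad c(l)=c_{\rm c},\\
\lc\dot c_{\rm c}&=(a-g\lc)c_{\rm c}-Dc_x(l)-(\rg c_{\rm c}+\tilde r_{\rm g}\lc)(c_{\rm c}-c_\infty),\\
\dot l&=\rg(c_{\rm c}-c_\infty).\label{plant4}
\end{align}
The input is $q_{\rm s}$, and all constants are positive. For a desired length $\ls>0$, the steady state is defined by
\[
\cL\ceq=0,\qquad \ceq(\ls)=c_\infty,\qquad D\ceq'(\ls)=(a-g\lc)c_\infty,\qquad q_{\rm s}^*=-\ceq'(0)-\ceq(0).
\]
The errors $u=c-\ceq$ and $X=[z_1\ \ z_2]^\top=[c_{\rm c}-c_\infty\ \ \ l-\ls]^\top$ obey
\begin{align}
u_t&=\cL u, & u_x(0)+u(0)&=q_{\rm s}^*-q_{\rm s},\label{err1}\\
u(l)&=H^\top X+h^*(z_2), & \dot X&=AX+Bu_x(l)+f(X).\label{err2}
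\end{align}
Here $\beta=D/\lc$, $\tilde a_1=(a-\rg c_\infty)/\lc-g-\tilde r_{\rm g}$, $\tilde a_2=\ceq''(\ls)$, and
\[
A=\begin{bmatrix}\tilde a_1&-\beta\tilde a_2\\ \rg&0\end{bmatrix},\qquad B=-\beta e_1,\qquad H=\begin{bmatrix}1\\-\ceq'(\ls)\end{bmatrix}.
\]
The nonlinear terms are smooth and vanish to second order at the origin:
\[
h^*(z_2)=c_\infty+\ceq'(\ls)z_2-\ceq(\ls+z_2),\qquad
f(X)=-\Big(\frac{\rg}{\lc}z_1^2+\beta\big(\ceq'(\ls+z_2)-\ceq'(\ls)-\tilde a_2z_2\big)\Big)e_1.
\]
We measure the error by $Z=\|u\|^2+|X|^2$.

\subsection{The control law}

Given gains $K=[k_1\ \ k_2]^\top$ and $\epsilon=[\epsilon_1\ \ \epsilon_2]^\top$, define a row vector $\psi(x)$ and the scalar $k(x)=-\psi(x)B/D$ by the linear initial value problem
\begin{equation}\label{kernel}
\begin{gathered}
D\psi''+a\psi'-g\psi=\psi A-(Dk'+ak)H^\top,\\
\psi(0)=(H-\epsilon)^\top,\qquad \psi'(0)=-K^\top-k(0)H^\top.
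\end{gathered}
\end{equation}
In the notation of \cite{revised}, $\psi(x)=\phi(-x)^\top$. Note that $k(0)=(1-\epsilon_1)/\lc$. The backstepping law is
\begin{equation}\label{U}
U=p(l)X-\frac1D\int_0^l p(x)Bu(x)\,dx,\qquad p=\psi-\psi'.
\end{equation}
It is sampled at event times $0=t_0<t_1<\cdots$ and held, so that $q_{\rm s}=q_{\rm s}^*-U(t_j)$ on $[t_j,t_{j+1})$. In terms of the holding error $d(t)=U(t)-U(t_j)$,
\begin{equation}\label{bc}
u_x(0)+u(0)=U-d.
\end{equation}

All estimates below are made while $|X|\le r$. The radius $r\in(0,\ls)$ will be reduced finitely many times. The constants denoted by $C$, and those implicit in $O(\cdot)$, are independent of $x$, $t$ and the solution, and remain valid when $r$ is reduced.

\section{Dynamic Variable of the Event Trigger}\label{sec:dyn}

The trigger is built on the following bound from \cite{demir23,revised}, whose proof we include.

\begin{lemma}\label{lem:d}
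There are constants $\rho_1,\alpha_1,\dots,\alpha_5\ge0$ such that, between events and while $|X|\le r$,
\begin{equation}\label{ddot}
\dot d^{\,2}\le\rho_1d^2+R,\qquad
R:=\alpha_1|X|^2+\alpha_2|X|^4+\alpha_3|X|^6+\alpha_4u(0)^2+\alpha_5\|u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Differentiate \eqref{U} and integrate by parts twice. The two terms containing $u_x(l)$ cancel, leaving
\begin{align*}
\dot d={}&p(0)Bu_x(0)-\Big(p'(0)+\frac aDp(0)\Big)Bu(0)-\frac1D\int_0^l(Dp''+ap'-gp)Bu\,dx\\
&+p(l)\big(AX+f(X)\big)+\dot l\,p'(l)X+\Big(p'(l)+\frac{a-\dot l}{D}p(l)\Big)Bu(l).
\end{align*}
The second line is $O(|X|)$. By \eqref{U} and \eqref{bc}, $\dot d=-p(0)Bd+O(|X|+|u(0)|+\|u\|)$. Now square.
\end{proof}

Fix any constants for which \eqref{ddot} holds. The explicit ones of \cite{revised}, with $\rho_1=7|p(0)B|^2$, come from this same identity and are one such choice. For design parameters $\gamma,\eta,\rho>0$ and $\sigma\in(0,1)$, the dynamic variable is defined by
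\begin{equation}\label{m}
\dot m=-\eta m-\rho d^2+S,\qquad S=\frac{R}{\gamma(1-\sigma)},\qquad m(0)>0.
\end{equation}
Thus the coefficients of $S$ are the parameters $\beta_i=\alpha_i/(\gamma(1-\sigma))$ of \cite{original}.

\section{Periodic Event-Triggered Control}\label{sec:petc}

\begin{definition}[\cite{original,revised}]\label{def:petc}
Let $q=1+\eta+\rho_1$, and choose a sampling period
\begin{equation}\label{tau}
0<h\le\tau:=\frac1q\ln\Big(1+\frac{\sigma q}{(1-\sigma)(q+\gamma\rho)}\Big).
\end{equation}
The event time $t_{j+1}$ is the first multiple of $h$ after $t_j$ at which
\[
\Gamma^p=\big((q+\gamma\rho)e^{qh}-\gamma\rho\big)d^2-q\gamma m,
\]
evaluated before any update, is positive. If there is no such time, $t_{j+1}=\infty$.
\end{definition}

As in \cite{original,revised}, we assume \emph{well-posedness}. By this we mean that the closed loop has a solution on $[0,\infty)$ which is classical on $0\le x\le l(t)$ between consecutive sampling instants, and for which $X$, $m$ and $u$ are continuous in time. Continuity of $u$ is understood in $L^2$, after extension by zero.

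\subsection{The trigger between two samples}

\begin{proposition}\label{prop:m}
Under Definition~\ref{def:petc}, if $|X|\le r$ on $[0,T]$, then $d^2\le\gamma m$ and $m>0$ on $[0,T]$.
\end{proposition}

\begin{proof}
On a sampling interval $[ih,(i+1)h)$ put
\[
\Psi=\gamma m-\theta d^2,\qquad \theta(t)=\frac{(q+\gamma\rho)e^{q((i+1)h-t)}-\gamma\rho}{q}.
\]
Then $\dot\theta=-q\theta-\gamma\rho$, and \eqref{tau} gives $1\le\theta\le1/(1-\sigma)$. Since $2d\dot d\le d^2+\dot d^{\,2}\le(1+\rho_1)d^2+R$,
\[
\dot\Psi+\eta\Psi=\frac{R}{1-\sigma}+\theta\big((1+\rho_1)d^2-2d\dot d\,\big)\ge\Big(\frac1{1-\sigma}-\theta\Big)R\ge0.
\]
Suppose $m(ih)\ge0$. If $ih$ is an event time, then $\Psi(ih)=\gamma m(ih)\ge0$. Otherwise $\Psi(ih)=-\Gamma^p(ih)/q\ge0$. In both cases $\Psi\ge0$ on the interval, so $\gamma m\ge d^2$ there, and $m((i+1)h)\ge0$ by continuity. Induction on $i$ gives $d^2\le\gamma m$ up to time $T$. Then $\dot m\ge-(\eta+\gamma\rho)m$, so $m>0$.
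\end{proof}

\subsection{Convergence under PETC}

We absorb the boundary nonlinearity into the ODE state by setting $Y=X+h^*(z_2)e_1$. Since $H^\top e_1=1$ and $\frac{d}{dt}h^*(z_2)=(h^*)'(z_2)\rg z_1=O(|X|^2)$, equations \eqref{err2} become
\begin{equation}\label{Y}
u(l)=H^\top Y,\qquad \dot Y=AY+Bu_x(l)+O(|X|^2).
\end{equation}
Also $Y=X+O(|X|^2)$, so $|X|/2\le|Y|\le2|X|$ once $r$ is small. We apply backstepping to $(u,Y)$:
\begin{equation}\label{w}
w=u-v,\qquad v(x)=\psi(l-x)Y+\int_0^{l-x}k(s)u(x+s)\,ds.
\end{equation}

\begin{lemma}\label{lem:target}
Between sampling instants, while $|X|\le r$,
\begin{align}
w_t&=\cL w+O(|X|^2), & w_x(0)+w(0)&=-d+k(0)u(0)+O(|X|^2),\label{tar1}\\
w(l)&=\epsilon^\top Y, & \dot Y&=(A+BK^\top)Y+Bw_x(l)+O(|X|^2).\label{tar2}
\end{align}
Moreover, $Z/C\le\|w\|^2+|Y|^2\le CZ$ and $|u(0)|\le|w(0)|+C(\|w\|+|Y|)$.
\end{lemma}

\begin{proof}
With $\psi$, $k$ and their derivatives evaluated at $l-x$ outside the integrals,
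\begin{align*}
v_t&=\psi\dot Y+\dot l\big(\psi'Y+ku(l)\big)+\textstyle\int_0^{l-x}k(s)u_t(x+s)\,ds,\\
v_x&=-\psi'Y-ku(l)+\textstyle\int_0^{l-x}k(s)u_x(x+s)\,ds,\\
v_{xx}&=\psi''Y+k'u(l)-ku_x(l)+\textstyle\int_0^{l-x}k(s)u_{xx}(x+s)\,ds.
\end{align*}
Insert \eqref{Y} and form $v_t-\cL v$. The integrals cancel because $u_t=\cL u$, the terms in $u_x(l)$ because $\psi B+Dk=0$, and the terms linear in $Y$ by \eqref{kernel}. What remains is $O(|X|^2)$.

At $x=l$, the initial conditions in \eqref{kernel} give $v(l)=(H-\epsilon)^\top Y$ and $v_x(l)=K^\top Y$, which proves \eqref{tar2}. At $x=0$, one integration by parts gives
\[
v_x(0)+v(0)=U+p(l)(Y-X)-k(0)u(0).
\]
Together with \eqref{bc}, this completes \eqref{tar1}.

Finally, $|v(x)|\le C(|Y|+\int_x^l|u|)$. Hence $\sup|v|\le C(|Y|+\|u\|)$, and also $|v(x)|\le C(|Y|+\|w\|+\int_x^l|v|)$. By Gronwall's inequality, $\sup|v|\le C(|Y|+\|w\|)$. These two bounds on $u-w$ give the remaining claims.
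\end{proof}

To state the hypothesis, let $y$ be the solution of
\begin{equation}\label{y}
\cL y=0,\qquad y(0)=1,\qquad y'(0)=-1.
\end{equation}

\begin{assumption}\label{as:main}
The function $y$ is positive on $[0,\ls]$. With $n=y'/y$ and
\[
b_1=\beta\big(k_1+n(\ls)\big)-\tilde a_1,\qquad b_2=\beta\big(k_2+\tilde a_2+\epsilon_2n(\ls)\big),
\]
the gains satisfy
\begin{equation}\label{gains}
\epsilon_1=1,\qquad 0<\rg\epsilon_2<b_1,\qquad b_2>0.
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let $\gamma,\eta>0$ and $\sigma\in(0,1)$. There are positive constants $\rho^*$, $M$, $C$ and $\mu$, with $\rho^*$ given by \eqref{rho}, such that the following holds for every $\rho\ge\rho^*$ and every $h$ satisfying \eqref{tau}. Assume that the closed loop formed by \eqref{plant1}--\eqref{plant4}, \eqref{U}, \eqref{m} and Definition~\ref{def:petc} is well-posed. If $Z(0)+m(0)<M$, then
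\begin{equation}\label{decay}
Z(t)+m(t)\le Ce^{-\mu t}\big(Z(0)+m(0)\big)\quad\text{and}\quad m(t)>0\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the weights.} For a small $\vartheta>0$, replace \eqref{y} by $\cL y=-\vartheta y$, $y(0)=1$, $y'(0)=-1-\vartheta$, and redefine $n$, $b_1$, $b_2$ accordingly. If $\vartheta$ and $r$ are small, then by continuity $y>0$ on $[0,\ls+r]$ and \eqref{gains} still holds. Put $W(x)=e^{a(\ls-x)/D}$ and $J=w_x-nw$. Since $D(n'+n^2)=an+g-\vartheta$, expanding the derivative gives
\[
Ww\,\cL w=(DWwJ)_x-DWJ^2-\vartheta Ww^2.
\]
In particular,
\begin{equation}\label{weight}
Ww\,\cL w\le(DWwJ)_x-\vartheta Ww^2,\qquad W(\ls)=1,\qquad \nu:=-D\big(1+n(0)\big)>0.
\end{equation}
For the ODE, put
\[
A_n=A+B\big(K+n(\ls)\epsilon\big)^\top=\begin{bmatrix}-b_1&-b_2\\ \rg&0\end{bmatrix},\qquad
P=\begin{bmatrix}1&\epsilon_2\\ \epsilon_2&(b_2+\epsilon_2b_1)/\rg\end{bmatrix}.
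\]
Then $\rg\det P=b_2+\epsilon_2(b_1-\rg\epsilon_2)$ and $PA_n+A_n^\top P=-2\operatorname{diag}(b_1-\rg\epsilon_2,\ \epsilon_2b_2)$. So \eqref{gains} gives
\begin{equation}\label{P}
P\succ0,\qquad Pe_1=\epsilon,\qquad Q:=-(PA_n+A_n^\top P)\succ0.
\end{equation}

\emph{Step 2: the energy.} Define
\[
E=\frac12\int_0^lWw^2dx+\frac{\lc}2W(l)\,Y^\top PY,\qquad
N=\vartheta\int_0^lWw^2dx+\frac\nu2W(0)w(0)^2+\frac{\lc}2Y^\top QY.
\]
By Lemma~\ref{lem:target}, $Z/C\le E\le CZ$, $E\le CN$ and $S\le CN$. Because $k(0)=0$ and $n(l)=n(\ls)+O(|X|)$, that lemma also gives
\[
DJ(0)=\nu w(0)-Dd+O(|X|^2),\qquad \dot Y=A_nY+BJ(l)+O(|X|^2).
\]
Differentiate $E$ and use \eqref{weight}. The integral produces the flux $DW(l)w(l)J(l)$ at the cone. The ODE term cancels it, since $\lc Y^\top PB=-D\epsilon^\top Y=-Dw(l)$. The $O(|X|^2)$ remainders, the terms containing $\dot l$, and the replacement of $W(l)$ by $1$ in front of $Y^\top QY$ contribute at most $C|X|^2(\|w\|+|w(0)|+|Y|)\le C|X|N$. Therefore
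\begin{align}
\dot E&\le-N-\frac\nu2W(0)w(0)^2+DW(0)w(0)d+C|X|N\nonumber\\
&\le-\frac78N+\frac{D^2W(0)}{2\nu}d^2,\label{Edot}
\end{align}
by Young's inequality, once $r$ is small enough that $Cr\le1/8$.

\emph{Step 3: adding the dynamic variable.} Fix $d_1>0$ such that $S\le\frac34d_1N$ while $|X|\le r$, and set
\begin{equation}\label{rho}
\rho^*=\frac{d_1D^2W(0)}{2\nu},\qquad V=d_1E+m.
\end{equation}
Neither $d_1$ nor $\rho^*$ depends on $\rho$ or $h$. Let $\rho\ge\rho^*$, and suppose that $|X|\le r$ on $[0,T]$. By Proposition~\ref{prop:m}, $m>0$ there. By \eqref{m} and \eqref{Edot}, between sampling instants,
\[
\dot V\le-\frac{d_1}8N-\eta m\le-\mu V
\]
for a constant $\mu>0$. Since $V$ is continuous and comparable to $Z+m$, estimate \eqref{decay} holds on $[0,T]$, with $C\ge1$ independent of $T$. Take $M=r^2/(4C)$. Then $|X(0)|<r$, and $|X|\le r/2$ on every such interval $[0,T]$. Hence $|X|$ never reaches $r$, and \eqref{decay} holds for all $t\ge0$.
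\end{proof}

\begin{remark}
The proofs in \cite{original,revised} also take $m(0)$ small, but this can be dropped. While $|X|\le r$, we have $U^2\le CE$, so \eqref{Edot} gives $\dot E(t)\le C\max_{[0,t]}E$. Hence
\[
E(t)\le\min\big\{e^{Ct}E(0),\ e^{-\mu t}V(0)/d_1\big\}.
\]
For fixed $m(0)$, the right side tends to zero uniformly in $t$ as $Z(0)\to0$. So \eqref{decay} holds for any $m(0)>0$, provided that $Z(0)$ is below a threshold depending on $m(0)$.
\end{remark}

\begin{remark}
The only properties of $R\ge0$ that we used are \eqref{ddot} and $R\le CN$. The proof therefore also covers the variant in \cite{demir23,original}, where the target state replaces $u$ in $R$, for any coefficients satisfying \eqref{ddot}.
\end{remark}

\section{Parameter Conditions and Examples}\label{sec:ex}

Let $\lambda_-<0<\lambda_+$ be the roots of $D\lambda^2-a\lambda-g$. The solution of \eqref{y} is
\begin{equation}\label{yexp}
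y(x)=\frac{(1+\lambda_+)e^{\lambda_-x}-(1+\lambda_-)e^{\lambda_+x}}{\lambda_+-\lambda_-}.
\end{equation}
If $g\ge D+a$, then $\lambda_-\le-1$. In that case $y$ is positive and log-convex, so $n\ge-1$ on $[0,\infty)$, and every $\ls$ is allowed. If $g<D+a$, then $y'<0$, and the allowed lengths are those below the unique zero of $y$. For any allowed length and any $\epsilon_2>0$, the inequalities in \eqref{gains} hold when $k_1$ and $k_2$ are large.

\subsection{The revised theorem as a special case}

The hypotheses of \cite[Theorem~3]{revised} are as follows. First, $g>2D+a$, and $b$ is chosen with $Db>2D+a$ and $\vartheta:=g-b(Db-a)/2>0$. Second, a matrix $P_0=[p_{ij}]\succ0$ solves the Lyapunov equation for $A+BK^\top$ with right side $-Q_0\prec0$, and
\[
\epsilon=\frac{P_0e_1}{p_{11}},\qquad \tilde Q_0:=Q_0-\frac{(Db-a)p_{11}}{\lc}\epsilon\epsilon^\top\succ0.
\]
Third, with $\chi=2(2D+a)/(Db-2D-a)$ and $\mu_0=(D+a/2)/(1+\chi)$,
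\begin{equation}\label{theirs}
\rho\ge\frac{d_1D^2(1+\chi)^2}{\mu_0},\qquad
d_1\ge\max\Big\{\frac{4p_{11}\hat\beta_1}{\lc\lambda_{\min}(\tilde Q_0)},\ \frac{4\hat\beta_3}{\mu_0},\ \frac{2\hat\beta_4}{\vartheta}\Big\}.
\end{equation}
The $\hat\beta_i$ are obtained by inserting the inverse backstepping transformation in $S$ and applying the Cauchy--Schwarz inequality, so that $S\le\hat\beta_1|Y|^2+\hat\beta_3w(0)^2+\hat\beta_4\|w\|^2+O(|X|^3)$.

\begin{corollary}\label{cor:revised}
These hypotheses imply Assumption~\ref{as:main}. Under well-posedness and \eqref{tau}, the conclusion of Theorem~\ref{thm:main} holds for every $\rho$ satisfying \eqref{theirs}.
\end{corollary}

\begin{proof}
Take $P=P_0/p_{11}$. Whenever $n(\ls)\ge-(Db-a)/(2D)$,
\begin{equation}\label{Qcomp}
Q=Q_0/p_{11}+2\beta n(\ls)\epsilon\epsilon^\top\succeq\tilde Q_0/p_{11}\succ0.
\end{equation}
This applies to $n=y'/y\ge-1$. The diagonal entries of $Q$ are $2(b_1-\rg\epsilon_2)$ and $2\epsilon_2b_2$. The last diagonal entry of $Q_0$ is $2p_{12}\beta(k_2+\tilde a_2)$, and $k_2+\tilde a_2>0$ because $A+BK^\top$ is Hurwitz. So $\epsilon_2>0$, and \eqref{gains} follows.

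For the range of $\rho$, note that Steps~2 and~3 use only \eqref{weight} and \eqref{P}. We apply them with the weight of \cite{revised}:
\[
W(x)=\frac{1+\chi e^{-bx}}{1+\chi e^{-b\ls}},\qquad n=\frac{a+DW'/W}{2D}\ge-\frac{Db-a}{2D}.
\]
For this pair,
\[
Ww\,\cL w=(DWwJ)_x-DWw_x^2-\big(gW-\tfrac12(DW''+aW')\big)w^2,
\]
and $DW''+aW'\le b(Db-a)W$. Thus \eqref{weight} holds, with $\nu=\mu_0$, and \eqref{P} holds by \eqref{Qcomp}. We have $1\le W(0)\le1+\chi$ and $W\ge1-O(r)$ on $[0,l]$. Hence the $d_1$ in \eqref{theirs} satisfies $S\le(\frac12+O(r))d_1N$ and may be used in Step~3. It gives $\rho^*\le d_1D^2(1+\chi)/(2\mu_0)$, which is below the bound in \eqref{theirs}.
\end{proof}

\subsection{Why a restriction is needed}

In \cite{original}, the plant is arbitrary and $K$ is meant to make $A+BK^\top$ Hurwitz, that is, $k_1>\tilde a_1/\beta$ and $k_2>-\tilde a_2$. (The second inequality is misprinted there and corrected in \cite{revised}.) The proof allows any $\epsilon$ with $\epsilon_1\ge2\lc p_{11}$ and $\epsilon_2=p_{12}/(\lc d_1)$, where $[p_{ij}]$ is a Lyapunov matrix for $A+BK^\top$ and $d_1$ is a large weight. As above, this forces $\epsilon_2>0$.

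\begin{example}\label{ex:false}
Let $D=a=\lc=1$ and $g=2$. Then $\ceq=c_\infty e^{\ls-x}$, $q_{\rm s}^*=0$, $\tilde a_1<-1$ and $\tilde a_2=c_\infty$, so $A$ is Hurwitz. Choose $K=0$ and $\epsilon=H=[1\ \ c_\infty]^\top$. Then $\psi\equiv0$, the $\beta_i$ of \cite{original} vanish, and the lower bound on $d_1$ there does not depend on $c_\infty$. This $\epsilon$ is allowed when $2\rg d_1c_\infty<1$: by the matrix calculation in Step~1, $A$ then has a Lyapunov matrix with $p_{11}=1/2$ and $p_{12}=d_1c_\infty$.

The input is zero whatever the trigger does. For every $l_0>0$,
\[
c=c_\infty e^{l_0-x},\qquad c_{\rm c}=c_\infty,\qquad l=l_0
\]
is a stationary solution of the nonlinear closed loop. Taking $l_0\ne\ls$ arbitrarily close to $\ls$ shows that local convergence fails. Here $n\equiv-1$ and $b_2=0$, and the rest of Assumption~\ref{as:main} holds. So $b_2>0$ cannot be relaxed to $b_2\ge0$.
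\end{example}

If the condition on $y$ fails, even the nominal design can be unstable. By the \emph{nominal loop} we mean \eqref{err1}--\eqref{bc} with $f$, $h^*$ and $d$ set to zero and $l$ replaced by $\ls$.

\begin{proposition}\label{prop:unstable}
Suppose that $y$ vanishes in $(0,\ls]$, that $A+BK^\top$ is Hurwitz, and that $\epsilon_2>0$. If $\epsilon_1=1$ or $\ceq'(0)=0$, then the nominal loop has a positive eigenvalue.
\end{proposition}

\begin{proof}
For $s\ge0$, let $X_s=[s/\rg\ \ 1]^\top$, and let $u_s$ solve $\cL u_s=su_s$ with $u_s(\ls)=H^\top X_s$ and $Bu_s'(\ls)=(sI-A)X_s$. The calculation in Lemma~\ref{lem:target} now has no remainders. It shows that the transform $w_s$ of $(u_s,X_s)$ satisfies
\[
\cL w_s=sw_s,\qquad w_s(\ls)=\epsilon^\top X_s,\qquad w_s'(\ls)=-\frac{\det(sI-A-BK^\top)}{\beta\rg}<0.
\]
It also shows that $e^{st}(u_s,X_s)$ solves the nominal loop exactly when
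\[
\Delta(s):=w_s'(0)+w_s(0)-k(0)u_s(0)=0.
\]
Since $u_0=-\ceq'$, we have $k(0)u_0(0)=0$. The Wronskian $e^{-ax/D}(yw_0'-y'w_0)$ is constant, and \eqref{yexp} gives $y(\ls)\le0$ and $y'(\ls)<0$. Hence
\[
\Delta(0)=e^{-a\ls/D}\big(y(\ls)w_0'(\ls)-y'(\ls)\epsilon_2\big)>0.
\]
As $s\to\infty$, both $u_s$ and $w_s$ have value $O(s)$ and slope $-s^2/(\beta\rg)+O(s)$ at $\ls$. Solving their constant-coefficient ODE gives
\[
\Delta(s)=-e^{-\lambda(s)\ls}\Big(\frac{s^2}{2\beta\rg}+O(s^{3/2})\Big),
\]
where $\lambda(s)$ is the negative root of $D\lambda^2-a\lambda=g+s$. So $\Delta$ has a positive zero.
\end{proof}

\begin{example}
Let $D=18$, $a=3$, $g=1$, $\lc=3/2$ and $\ls=\ln4$. Then
\[
y=\tfrac13\big(8e^{-x/6}-5e^{x/3}\big),\qquad \ceq=\tfrac12c_\infty\big(e^{(x-\ls)/3}+e^{-(x-\ls)/6}\big),
\]
so $y(\ls)<0$ and $\ceq'(0)=0$. For this plant, the nominal loop is unstable for every $K$ and $\epsilon$ allowed in \cite{original}.
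\end{example}

\subsection{The biological constants}

The constants in \cite[Table~I]{original} satisfy $g>D+a$, so $y>0$ and $n(\ls)\ge-1$. In SI units they give $\beta=2.5\times10^{-6}$, $\rg=1.783\times10^{-5}$, $\tilde a_1<-0.103$ and $\tilde a_2>0$. For the gains $k_1=-10^{-3}$ and $k_2=3\times10^{13}$ used there, $b_1>0.1$. Assumption~\ref{as:main} therefore holds with $\epsilon_1=1$ and any $0<\epsilon_2\le5000$. We make no claim about the value of $\rho$ used in those simulations.

\section{Conclusion}

Under Assumption~\ref{as:main} and well-posedness, with $\rho\ge\rho^*$ and $h\le\tau$, local exponential convergence of the PETC loop follows from two inequalities: $\dot\Psi\ge-\eta\Psi$ for the trigger and \eqref{Edot} for the plant. The result contains the revised theorem of Demir, Diagne and Krstic. When $\epsilon_1=1$, $\epsilon_2>0$ and $A+BK^\top$ is Hurwitz, its condition on the plant is necessary for stability of the nominal loop. We have not addressed well-posedness, or sufficient conditions for designs with $\epsilon_1\ne1$.

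\end{document}
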